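# A short proof of the optimality of time-aggregated policy iteration for finite irreducible Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the optimality theorem of Cao, Ren, Bhatnagar, Fu, and Marcus for time-aggregated policy iteration. The setting is a finite average cost Markov decision process that is irreducible under every policy. Stopping the Poisson equation at the next visit to the aggregation set shows that the aggregated algorithm compares the same numbers as ordinary policy iteration. No optimization theory for the aggregated model is then needed, and one argument covers both the basic algorithm and its block-by-block version. The same identity gives the limits of the sample path estimators under the original support condition for importance sampling. When only the aggregation set is controllable and each policy is evaluated on its own path, the sample-based algorithm almost surely reaches the optimal policies, and stays among them, for all large sample sizes. It then stops if the optimal policy is unique, but may fail to stop otherwise.

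*Keywords:* Time aggregation; Policy iteration; Markov decision processes; Poisson equation; Importance sampling

## 1. Introduction

Time aggregation reduces a Markov decision process (MDP) by observing it only at its visits to a subset $S_1$ of the state space $S$. The construction goes back to Forestier and Varaiya (1978). Cao, Ren, Bhatnagar, Fu, and Marcus (2002) turned it into a policy iteration method for the average cost. Their main theorem says that, for a finite MDP that is ergodic under every policy, the method loses no optimality. It has three parts.

(I) If only the states in $S_1$ are controllable, aggregated policy iteration stops at an optimal policy of the original MDP after finitely many steps (their Propositions 3 and 4).

(II) If all states are controllable, the same is true when the method is applied cyclically to the blocks of a partition of $S$ (their Proposition 5).

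(III) In case (I), under a support condition, the required quantities can be estimated consistently from $M$ segments of a sample path. The cost of the resulting policy tends to the optimal cost with probability one (w.p. 1) as $M\to\infty$ (their Propositions 6 and 7).

In this paper, we prove all three parts for the same algorithms and estimators, assuming irreducibility but not aperiodicity. Our Propositions 3–7 are numbered as theirs. The original statement of (III) presupposes that the algorithm stops. Ours covers both the runs that stop and those that do not.

The original proof treats the aggregated model as a second decision problem. It identifies the cost of that problem by a law of large numbers for a countable chain of path segments, invokes policy iteration theory for it, and transfers the conclusion back. Later work also develops the aggregated model as a problem in its own right. Ren and Krogh (2005) use fractional costs, Sun, Zhao, and Luh (2007) a parametric family of MDPs, and Arruda and Fragoso (2009) a transformed MDP. The simplest treatment known to us is that of Li and Wu (2016), who derive the algorithms from the sensitivity formulas of a semi-Markov decision process.

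We dispense with the second decision problem. One conditional expectation, Eq. (9) below, shows that an aggregated step is an ordinary policy improvement step of the original MDP. Part (I) then needs no ratio limit theorem, no improvement or optimality theorem for an embedded or semi-Markov model, and no transfer. Part (II) needs no passage from blockwise to global optimality, because all blocks test the same function. In part (III), Eq. (9) replaces the change of measure on path space, and one averaging argument handles both the potentials and the action values.

The ingredients are not new. The stopping identity is Dynkin's formula (Meyn & Tweedie, 1993). The improvement argument is that of Howard (1960), in the performance difference form emphasized by Cao (2007). The closest precedent is Arruda and Fragoso (2015), who use the agreement between embedded and original value functions in a two-phase algorithm. Liu, Liu, and Zhao (2022) use embedded (censored) chains to solve the Poisson equation. That accurate enough estimates produce exact improvement steps is familiar from Cooper, Henderson, and Lewis (2003) and Fang and Cao (2004). Our contribution is the short derivation of the whole theorem from one identity.

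Section 2 shows the idea on two states, and Section 3 proves the identity. Sections 4, 5, and 6 prove parts (I), (II), and (III). Section 7 gives an example in which the sample-based algorithm does not stop, and Section 8 concludes.

## 2. An illustrative example

Let $S=\{1,2\}$ and $S_1=\{1\}$. In state 1, action $\alpha$ costs $a_\alpha$ and leads to state 2 with probability $p_\alpha>0$. State 2 is uncontrolled, costs $b$ per step, and is left with probability $q>0$. Let $\eta$ be the average cost of the current policy.

A trip from state 1 back to itself has mean cost $a_\alpha+p_\alpha b/q$ and mean length $1+p_\alpha/q$. The aggregated algorithm subtracts $\eta$ per unit of time, and so ranks the actions by

$$a_\alpha-\eta+p_\alpha(b-\eta)/q .$$

Ordinary policy iteration sets $g(1)=0$, solves $g(2)=b-\eta+(1-q)g(2)$, and ranks the actions by $a_\alpha-\eta+p_\alpha g(2)$. These are the same numbers, because the potential $g(2)$ already accounts for the rest of the trip.

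## 3. Time aggregation

Let $S$ and the action sets $A(i)$ be finite. Action $\alpha\in A(i)$ has cost $f(i,\alpha)$ and transition probabilities $p^\alpha(i,j)$. A policy is an element $L$ of $\mathcal E=\prod_i A(i)$. It has transition matrix $P^L$ and cost vector $f^L$. **Throughout, every $P^L$ is irreducible.** We write $e$ for a column of ones and omit $L$ when it is fixed.

We use the strong Markov property, the strong law of large numbers, and the following textbook facts about a finite irreducible chain (see, e.g., Norris, 1997). It has a unique stationary distribution $\pi$, which is positive. Time averages converge to $\pi$-averages w.p. 1. Hitting times of nonempty sets have geometric tails. Only constant vectors satisfy $Pv=v$.

The average cost of $L$ is $\eta^L=\pi^Lf^L$, and $L$ is optimal if $\eta^L=\eta^*:=\min_{L'\in\mathcal E}\eta^{L'}$. By counting dimensions, the range of $I-P$ is $\{v:\pi v=0\}$. Hence the Poisson equation

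$$g=f-\eta e+Pg \tag{1}$$

has a solution $g=g^L$, the potential, unique up to an additive constant. Ordinary policy iteration compares the numbers

$$Q^L(i,\alpha)=f(i,\alpha)-\eta^L+\sum_{j\in S}p^\alpha(i,j)g^L(j). \tag{2}$$

By (1), $Q^L(i,L(i))=g^L(i)$.

**Proposition 1** (Dynkin's formula). *Let $\{X_t\}$ be a finite irreducible chain with matrix $P$, and let $u=\varphi+Pu$. If $\sigma\ge0$ is the first time the chain is in a given nonempty set, then*

$$u(j)=E_j\Big[\sum_{t<\sigma}\varphi(X_t)+u(X_\sigma)\Big]. \tag{3}$$

**Proof.** By the Markov property, each variable $1_{\{\sigma>t\}}[\varphi(X_t)+u(X_{t+1})-u(X_t)]$ has mean zero. Their absolute values sum to at most a constant times $\sigma$, which is integrable. Their sum therefore has mean zero, and it telescopes to give (3). □

Fix a policy $L$ and a nonempty set $S_1\subseteq S$. Put $S_2=S\setminus S_1$ and $\tau=\min\{t\ge1:X_t\in S_1\}$. Let $E_i^\alpha$ refer to the process that starts at $i\in S_1$, takes action $\alpha$, and follows $L$ afterwards. The *segment* $X_0,\dots,X_{\tau-1}$ has cost

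$$h^\alpha=f(i,\alpha)+\sum_{0<t<\tau}f^L(X_t).$$

The aggregated data are, for $i,j\in S_1$ and real $\delta$,

$$\tilde p^\alpha(i,j)=E_i^\alpha 1_{\{X_\tau=j\}},\quad H_f(i,\alpha)=E_i^\alpha h^\alpha,\quad H_{\mathbf 1}(i,\alpha)=E_i^\alpha\tau,\quad r_\delta=H_f-\delta H_{\mathbf 1}. \tag{4}$$

Taking $\alpha=L(i)$ gives the matrix $\tilde P^L$ of the *embedded chain*, which records the visits to $S_1$, and vectors $H_f^L$, $H_{\mathbf 1}^L$, $r_\delta^L$. Deleting the states of $S_2$ from paths shows that $\tilde P^L$ is irreducible. Let $\tilde\pi^L$ be its stationary distribution.

In block notation, $(P_{12}P_{22}^n)(i,j)$ is the probability that $\tau>n+1$ and $X_{n+1}=j$. Summing over $n\ge0$ gives the formulas of Forestier and Varaiya (1978), by which the data are computed:

$$\tilde P=P_{11}+P_{12}(I-P_{22})^{-1}P_{21},\qquad H_f^L=f_1+P_{12}(I-P_{22})^{-1}f_2. \tag{5}$$

**Proposition 2.** *Let $\eta=\eta^L$ and $g=g^L$, and let $g_1$ be the restriction of $g$ to $S_1$. For all $i\in S_1$ and $\alpha\in A(i)$,*

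$$r_\eta(i,\alpha)+\sum_{j\in S_1}\tilde p^\alpha(i,j)g(j)=Q^L(i,\alpha). \tag{6}$$

*Consequently,*

$$\eta=\tilde\pi H_f^L/\tilde\pi H_{\mathbf 1}^L, \tag{7}$$

*and $\tilde g=g_1-(\tilde\pi g_1)e$ is the unique solution of*

$$(I-\tilde P+e\tilde\pi)\tilde g=r_\eta^L. \tag{8}$$

**Proof.** The left side of (6) is $E_i^\alpha Z^\alpha$, where $Z^\alpha=h^\alpha-\eta\tau+g(X_\tau)$. Apply Proposition 1 to (1), for the chain from time 1 on and the set $S_1$. Whichever action produced the first transition, we get

$$E[Z^\alpha\mid X_0=i,\ X_1=j]=f(i,\alpha)-\eta+g(j). \tag{9}$$

Averaging over $j\in S$ with weights $p^\alpha(i,j)$ proves (6).

For $\alpha=L(i)$, Eq. (6) reads

$$g_1=r_\eta^L+\tilde Pg_1. \tag{10}$$

Multiplying by $\tilde\pi$ gives $\tilde\pi r_\eta^L=0$, which is (7). Also by (10), $\tilde g$ solves (8). If $v$ is the difference of two solutions, multiplying by $\tilde\pi$ gives $\tilde\pi v=0$. Then $\tilde Pv=v$, so $v$ is constant and hence zero. □

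## 4. Policy iteration with time aggregation

In this section each state of $S_2$ has a single action. We first record the equivalence that motivates the algorithm. Given (7), its proof is that of Cao et al. (2002), and we shall not need it later. Let $\lambda_\delta^L=\tilde\pi^Lr_\delta^L$ be the average cost of the embedded chain with cost $r_\delta$.

**Proposition 3.** *Let $\delta=\eta^L$. Then $\lambda_\delta^{L'}<\lambda_\delta^L$ if and only if $\eta^{L'}<\eta^L$. In particular, $L$ is optimal for the embedded problem with cost $r_\delta$ if and only if it is optimal for the original problem.*

**Proof.** By (7), $\lambda_\delta^{L'}=(\eta^{L'}-\delta)\,\tilde\pi^{L'}H_{\mathbf 1}^{L'}$. This has the sign of $\eta^{L'}-\eta^L$ and vanishes for $L'=L$. □

**Algorithm 1.**

(i) Choose a policy $L_0$ and set $k=0$.

(ii) For $L=L_k$, compute $\eta$ from (7) and $\tilde g$ from (8). For each $i\in S_1$, let $L_{k+1}(i)$ minimize $r_\eta(i,\alpha)+\sum_{j\in S_1}\tilde p^\alpha(i,j)\tilde g(j)$ over $\alpha\in A(i)$, keeping $L_k(i)$ if it is a minimizer. Leave the actions in $S_2$ unchanged.

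(iii) Stop if $L_{k+1}=L_k$. Otherwise increase $k$ and repeat (ii).

Call $L'$ *greedy for $L$ on* $B\subseteq S$ if $L'=L$ outside $B$ and $L'(i)$ minimizes $Q^L(i,\cdot)$ for each $i\in B$. Call $L$ *stable on $B$* if it is greedy for itself on $B$. For any two policies, multiplying the vector $f^{L'}-\eta^Le+P^{L'}g^L-g^L$ by $\pi^{L'}$ gives

$$\eta^{L'}-\eta^L=\sum_{i\in S}\pi^{L'}(i)\big[Q^L(i,L'(i))-Q^L(i,L(i))\big]. \tag{11}$$

Since $\pi^{L'}>0$, the signs of the terms give Howard's two conclusions, whichever states are controllable:

(a) If $L'$ is greedy for $L$ on $B$, then $\eta^{L'}\le\eta^L$, strictly unless $L$ is stable on $B$.

(b) A policy that is stable on $S$ is optimal.

**Proposition 4.** *If only the states in $S_1$ are controllable, Algorithm 1 stops after finitely many iterations, and its final policy is optimal for the original MDP.*

**Proof.** By Proposition 2, step (ii) minimizes $Q^{L_k}(i,\cdot)$ minus a constant. Thus $L_{k+1}$ is greedy for $L_k$ on $S_1$, and it equals $L_k$ exactly when $L_k$ is stable on $S_1$. By (a), every change of policy lowers $\eta$. As $\mathcal E$ is finite, the algorithm stops, at a policy stable on $S_1$. There is no choice in $S_2$, so this policy is stable on $S$ and is optimal by (b). □

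The proof shows that Algorithm 1 and ordinary policy iteration visit the same policies, given the same start and tie-breaking. Cao et al. (2002) observed this numerically in their Table 1.

## 5. The general case

Now allow a choice of actions in every state, and let $S_1,\dots,S_N$ be a partition of $S$ into nonempty blocks.

**Algorithm 2.**

(i) Choose an initial policy.

(ii) Take the blocks in cyclic order. On each, run Algorithm 1 from the current policy, with the actions outside the block frozen.

(iii) Stop when $N$ consecutive runs have left $\eta$ unchanged.

Any larger fixed number of runs may be used in (iii), with the same proof.

**Proposition 5.** *Algorithm 2 stops after finitely many iterations, and its final policy is optimal over all of $\mathcal E$.*

**Proof.** The proof of Proposition 4, except for its last sentence, applies to each run. Thus each run ends at a policy stable on its block, and it either lowers $\eta$ or changes no action. Only finitely many runs can lower $\eta$, so the algorithm stops. The last $N$ runs all have the same policy $L$, which is therefore stable on every block. Since $Q^L$ does not depend on the block, $L$ is stable on $S$, and (b) applies. □

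## 6. Sample path-based results

We return to the setting of Section 4 and impose the support condition of Cao et al. (2002).

**Assumption 1.** For each $i\in S_1$, the distributions $p^\alpha(i,\cdot)$, $\alpha\in A(i)$, have the same support.

Run the chain under $L$ from a reference state $z\in S_1$, and normalize $g(z)=0$. Let $0=t_0<t_1<\cdots$ be the times of the visits to $S_1$, and put $Y_l=X_{t_l}$. Segment $l$ has length $\tau_l=t_{l+1}-t_l$ and cost $h_l$. Let $h_l^\alpha$ be this cost with its first term replaced by $f(Y_l,\alpha)$, and put

$$\rho_l^\alpha=\frac{p^\alpha(Y_l,X_{t_l+1})}{p^{L(Y_l)}(Y_l,X_{t_l+1})}.$$

Write $\langle x_l\rangle_{m,i}$ for the average of $x_l$ over the indices $l<m$ with $Y_l=i$.

For $i\in S_1\setminus\{z\}$, let $v_1<u_1<v_2<u_2<\cdots$ be the indices at which $Y$ first reaches $i$, next reaches $z$, next reaches $i$, and so on. Call $Y_{v_n},\dots,Y_{u_n}$ the $n$th *passage* from $i$. The estimators (15), (16), (20), and (21) of Cao et al. (2002) are

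$$
\begin{aligned}
\hat\eta_m&=\frac1{t_m}\sum_{l<m}h_l,\\
\hat r_m(i)&=\langle h_l\rangle_{m,i}-\hat\eta_m\langle\tau_l\rangle_{m,i},\\
\hat g_m(i)&=\text{the average of }\sum_{v_n\le q<u_n}\hat r_q(Y_q)\text{ over the }n\text{ with }u_n\le m,\\
\hat c_m(i,\alpha)&=\big\langle\rho_l^\alpha\,[h_l^\alpha-\hat\eta_l\tau_l+\hat g_l(Y_{l+1})]\big\rangle_{m,i}.
\end{aligned}
$$

Empty averages, $\hat\eta_0$, and $\hat g_m(z)$ are set to zero. The target of $\hat c_m(i,\alpha)$ is the left side of (6), that is, $Q^L(i,\alpha)$.

**Proposition 6.** *Under Assumption 1, w.p. 1, $\hat g_m(i)\to g(i)$ and $\hat c_m(i,\alpha)\to Q^L(i,\alpha)$ for all $i\in S_1$ and $\alpha\in A(i)$.*

**Proof.** Let $(U_n,W_n)$ be i.i.d. integrable pairs with $W_n\ge0$, and suppose that

$$|\hat U_n-U_n|\le\varepsilon_nW_n,\qquad \varepsilon_n\to0\ \text{ w.p. 1}. \tag{12}$$

Then the averages of $\hat U_n$ tend to $EU_1$ w.p. 1, however the $\varepsilon_n$ depend on the data. Indeed, for each $\varepsilon>0$ all but finitely many errors are at most $\varepsilon W_n$, so the average error has upper limit at most $\varepsilon EW_1$.

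By the strong Markov property, the successive segments from $i$, taken with their endpoints $Y_{l+1}$, are i.i.d. So are the passages from $i$. There are infinitely many of each, and their lengths have geometric tails. We take the estimators in order.

*Costs.* As a time average, $\hat\eta_m\to\eta$. The strong law for the segments from $i$ then gives $\hat r_m(i)\to r_\eta^L(i)$.

*Potentials.* For $i\ne z$, the terms averaged in $\hat g_m(i)$ satisfy (12) with

$$U_n=\sum_{v_n\le q<u_n}r_\eta^L(Y_q),\qquad W_n=u_n-v_n,\qquad \varepsilon_n=\sup_{q\ge v_n}\|\hat r_q-r_\eta^L\|_\infty.$$

Proposition 1, applied to (10) and the set $\{z\}$, gives $EU_1=g(i)$.

*Action values.* Let $l$ be the index of the $n$th segment from $i$. The terms averaged in $\hat c_m(i,\alpha)$ satisfy (12) with

$$U_n=\rho_l^\alpha[h_l^\alpha-\eta\tau_l+g(Y_{l+1})],\qquad W_n=\rho_l^\alpha\tau_l,\qquad \varepsilon_n=|\hat\eta_l-\eta|+\|\hat g_l-g_1\|_\infty.$$

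The ratio $\rho_l^\alpha$ is bounded and depends only on the first transition. By (9) and Assumption 1,

$$EU_1=\sum_{j\in S}p^\alpha(i,j)[f(i,\alpha)-\eta+g(j)]=Q^L(i,\alpha).\qquad\square$$

**Algorithm 3.** Fix $M$. Run Algorithm 1, but in step (ii) minimize the estimate $\hat c_M(i,\alpha)$ obtained under $L_k$, with the same rule for ties.

An almost sure limit in $M$ requires a relation between the runs for different $M$. We use the one implicit in the original proof: each policy has a sample path, whose first $M$ segments are used to evaluate it. The paths of different policies may have any joint law.

Let $\hat L_M$ be the policy at which Algorithm 3 stops. If it does not stop, let $\hat L_M$ be any iterate $L_k$ with $k\ge|\mathcal E|$.

**Proposition 7.** *Suppose that only $S_1$ is controllable, Assumption 1 holds, and each policy is evaluated on its own path. Then, w.p. 1, for all large $M$, Algorithm 3 reaches an optimal policy in fewer than $|\mathcal E|$ updates, and all later iterates are optimal. In particular,*

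$$\lim_{M\to\infty}\eta^{\hat L_M}=\eta^*\quad\text{w.p. 1}.$$

*For these $M$, the algorithm stops if the optimal policy is unique.*

**Proof.** Over all $L\in\mathcal E$ and $i\in S_1$, there are finitely many strict inequalities $Q^L(i,\alpha)<Q^L(i,\beta)$. By Proposition 6, w.p. 1 the estimates satisfy all of them once $M$ is large. Every minimizer of an estimate is then a true minimizer, so every update is greedy on $S_1$, and hence on $S$. By (a) and (b), no update raises $\eta$, and every update from a nonoptimal policy lowers it. All the assertions follow. □

This completes the proof of the theorem. We add a supplement, not used above, for an on-line implementation that never reuses data. Here each iteration waits for a visit to $z$ and then observes $M$ new segments.

**Proposition 8.** *Suppose that only $S_1$ is controllable and Assumption 1 holds. Let Algorithm 3 use new segments at each iteration, and cut it off after $M$ updates if it has not stopped. However the runs for different $M$ are coupled, w.p. 1 its final policy is optimal for all large $M$. If the optimal policy is unique, then w.p. 1 the cutoff is not reached for large $M$.*

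**Proof.** We add a rate to Proposition 6. Fix $L$, and let $C$ denote various random variables that have all moments finite and do not vary with $n$ or $m$.

Let $\bar U_n$ be the average of $n$ i.i.d. variables with all moments finite. For even $p\ge6$, expanding the power gives $E|\bar U_n-EU_1|^p=O(n^{-p/2})$. Hence $\sum_n n^{p/4}|\bar U_n-EU_1|^p$ is integrable for each such $p$, and

$$|\bar U_n-EU_1|\le Cn^{-1/4}. \tag{13}$$

All the i.i.d. variables in the proof of Proposition 6 have finite moments of every order. If $\varepsilon_n\le Cn^{-1/4}$ in (12), the Cauchy–Schwarz inequality and (13) for $W_n^2$ bound the average error by $Cn^{-1/4}$. Thus (13) also holds for the averages of $\hat U_n$.

Next apply (13) to the i.i.d. gaps between the starting indices of successive segments, or passages, from $i$. These gaps and the first starting index have geometric tails. So the $n$th piece starts at an index between $n-1$ and $Cn$, and it ends no later than the next one starts. If exactly $n$ pieces are complete at index $m$, then $m+1\le C(n+1)$. We may therefore pass between the rates $Cn^{-1/4}$ and $C(m+1)^{-1/4}$.

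To start the argument, write

$$t_m(\hat\eta_m-\eta)+g(Y_m)=\sum_{i\in S_1}\ \sum_{l<m:\,Y_l=i}[h_l-\eta\tau_l+g(Y_{l+1})-g(i)].$$

By (10), each inner sum is a partial sum, with at most $m$ terms, of a centered i.i.d. sequence. Since $t_m\ge m$, Eq. (13) gives $|\hat\eta_m-\eta|\le C(m+1)^{-1/4}$. The three steps of Proposition 6 now give this rate for $\hat r_m$, $\hat g_m$, and $\hat c_m$ in turn.

An update that is not greedy requires an error of at least half the smallest nonzero difference $|Q^L(i,\alpha)-Q^L(i,\beta)|$. By Markov's inequality for $C^{12}$, its probability given the past is $O(M^{-3})$, uniformly over the finitely many policies. A run thus contains such an update with probability $O(M^{-2})$. By the Borel–Cantelli lemma, w.p. 1 all updates are greedy for large $M$, and (a) and (b) finish the proof as before. □

## 7. An example with tied actions

Proposition 7 cannot assert that the algorithm always stops. In the model of Section 2, let $q=1$ and let all costs be 1. Take two actions with $p_\alpha=1/3$ and $p_\beta=2/3$. Both chains are ergodic, Assumption 1 holds, and both policies are optimal.

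Here $\hat g_l(1)=0$ for all $l$, and $\hat\eta_l=1$ for $l\ge1$. Only the first segment contributes to the estimate, so $\hat c_M(1,\gamma)=\rho_0^\gamma\tau_0/M$ for either action $\gamma$.

With probability at least $1/3$, the path under $\alpha$ begins with $1\to1$ and the path under $\beta$ begins with $1\to2$. On this event, each path gives ratio 1 to its own action and ratio $1/2$ to the other. Algorithm 3 then alternates between the two policies forever, for every $M$. If $\hat\eta_0$ is set to another constant, the same happens with all costs equal to $\hat\eta_0+1$.

## 8. Conclusions

For finite MDPs that are irreducible under every policy, time aggregation changes how the numbers $Q^L(i,\alpha)$ are computed, but it changes their values only by a common constant. This one fact reduces the optimality theorem of Cao et al. (2002) to the signs in (11) and, for the sample-based part under Assumption 1, to the strong law of large numbers. Those authors also mention, without proof, a sample-based Algorithm 2 and estimation under a fixed exploring policy. We have not treated these two variants.

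## References

Arruda, E. F., & Fragoso, M. D. (2009). Standard dynamic programming applied to time aggregated Markov decision processes. *Proceedings of the 48th IEEE Conference on Decision and Control*, 2576–2580.

Arruda, E. F., & Fragoso, M. D. (2015). Solving average cost Markov decision processes by means of a two-phase time aggregation algorithm. *European Journal of Operational Research*, *240*, 697–705.

Cao, X.-R. (2007). *Stochastic learning and optimization: A sensitivity-based approach*. New York: Springer.

Cao, X.-R., Ren, Z., Bhatnagar, S., Fu, M., & Marcus, S. (2002). A time aggregation approach to Markov decision processes. *Automatica*, *38*, 929–943.

Cooper, W. L., Henderson, S. G., & Lewis, M. E. (2003). Convergence of simulation-based policy iteration. *Probability in the Engineering and Informational Sciences*, *17*, 213–234.

Fang, H.-T., & Cao, X.-R. (2004). Potential-based online policy iteration algorithms for Markov decision processes. *IEEE Transactions on Automatic Control*, *49*, 493–505.

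Forestier, J.-P., & Varaiya, P. (1978). Multilayer control of large Markov chains. *IEEE Transactions on Automatic Control*, *23*, 298–305.

Howard, R. A. (1960). *Dynamic programming and Markov processes*. Cambridge, MA: MIT Press.

Li, Y., & Wu, X. (2016). A unified approach to time-aggregated Markov decision processes. *Automatica*, *67*, 77–84.

Liu, J., Liu, Y., & Zhao, Y. Q. (2022). Matrix-analytic methods for solving Poisson's equation with applications to Markov chains of GI/G/1-type. arXiv:2204.09972.

Meyn, S. P., & Tweedie, R. L. (1993). *Markov chains and stochastic stability*. London: Springer.

Norris, J. R. (1997). *Markov chains*. Cambridge: Cambridge University Press.

Ren, Z., & Krogh, B. H. (2005). Markov decision processes with fractional costs. *IEEE Transactions on Automatic Control*, *50*, 646–650.

Sun, T., Zhao, Q., & Luh, P. B. (2007). Incremental value iteration for time-aggregated Markov decision processes. *IEEE Transactions on Automatic Control*, *52*, 2177–2182.
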